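\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Occam's Razor and Its Reverse: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Tromp and Vit\'anyi showed that pac-learning is equivalent to
compression, measured by Kolmogorov complexity, in representation systems
closed under exceptions or under majority-of-three. We give a short,
self-contained proof with the same parameters. In it,
(i) the three-stage construction for majority-of-three is replaced by one
rule and one quantity that never increases; and
(ii) the equivalence follows without the VC dimension, and the learner may
be randomized.
\end{abstract}

\section{Introduction}

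Occam's razor theorem \cite{BEHW} turns an algorithm that finds short
consistent hypotheses into a pac-learner. Board and Pitt \cite{BP} reversed
it for systems closed under exception lists. Li, Tromp and Vit\'anyi
\cite{LTV} replaced the length of a hypothesis by its Kolmogorov complexity
given the target, and sharpened both directions. Their main result has three
parts: compression implies learning (Theorem~\ref{razor}), and learning
implies compression under exceptions (Theorem~\ref{exc}) or under
majority-of-three (Theorem~\ref{maj}). We prove all three and the resulting
equivalences, keeping their numbering.

The first two parts rest on a union bound \cite{BEHW} and on one run of the
learner \cite{BP}. We only trim those arguments and claim no new idea for
them. The work lies in the third part. Its proof in \cite{LTV} designs three
different distributions, bounds the sizes of two exception sets, and compares
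the mass of single examples with the error parameter to make the exception
sets disjoint. To pass to the equivalence, it then calls on the VC bound for
sample complexity. The proof below needs none of these steps.

\medskip\noindent
{\bf Discussion of Result and Technique:}
Our rule is this. {\em Train each of the three hypotheses with every example
weighted by the number of mistakes the other two make on it, where a
hypothesis not yet trained counts as making $\epsilon$ mistakes.} The number
of pairs of mistakes on a common example then starts at $3\epsilon^2m$ and
cannot increase. For the value $\epsilon=1/(2\sqrt m)$ used in \cite{LTV} it
starts at $3/4$, so it ends at $0$.

The majority of three adaptively trained hypotheses, and its iteration, are
due to Schapire \cite{Sch90}. Our Lemma~\ref{three} is a slightly weakened
form of his bound $3\epsilon^2-2\epsilon^3$. Reading the weights off a
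nonincreasing potential is the method of Freund's boost-by-majority
\cite{Fre}, generalized in \cite{Sch01}, and it goes back in spirit to
Erd\H{o}s and Selfridge \cite{ES}. Freund's argument is the closest to ours.
His potential is the exact probability that the vote fails, and his weights
are binomial probabilities. What we add is that counting pairs of mistakes is
enough for the exact parameters of \cite{LTV}. The weights become plain sums,
and the invariant becomes the learner's guarantee itself.

Describing a hypothesis by the examples that produced it is the idea of
Littlestone and Warmuth \cite{LW}. The minimax route from learning to
compression \cite{DMY} takes a vote of order $\log m$ hypotheses, so it does
not give Theorem~\ref{maj}. The recent analysis of three independently
trained hypotheses \cite{RZ} concerns generalization error rather than
compression. For a current survey of learning and compression see \cite{GNO}.

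\section{Occam's Razor}

A {\em representation system} ${\bf R}=(R,\Gamma,c,\Sigma)$ consists of
finite alphabets $\Gamma,\Sigma$, a set $R\subseteq\Gamma^*$, and a concept
$c(r)\subseteq\Sigma^*$ for each $r\in R$. An example of $r$ is a string
labeled by whether it lies in $c(r)$. We write $K$ for prefix complexity
\cite{LV} and use two basic facts. A self-delimiting effective description
of length $\ell$ gives $K\le\ell+O(1)$. By Kraft's inequality, for fixed $y$
and real $\ell$, at most $2^\ell$ strings $h$ have $K(h\mid y)<\ell$.

We adopt the tacit conventions of \cite{LTV}. Whether $x\in c(r)$ is
decidable, in polynomial time wherever polynomial time is claimed. Numerical
parameters have finite descriptions, algorithms can evaluate the sample sizes
they need, and they can draw from an explicitly given finite distribution.

\begin{definition}
A {\em pac-algorithm} $L$ receives $n,s,\epsilon,\delta$ and independent
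examples of an unknown $r\in R^{\le s}$, drawn from an unknown distribution
$D$ on $\Sigma^{\le n}$. With probability at least $1-\delta$ it returns an
$h\in R$ whose error $D(c(h)\Delta c(r))$ is at most $\epsilon$. It uses at
most $m_L(n,s,\epsilon,\delta)$ examples and $t_L(n,s,\epsilon,\delta)$
steps. It may toss coins unless it is called deterministic.
\end{definition}

\begin{definition}
An {\em Occam algorithm with compression} $f$ is a randomized algorithm that
receives $n,s,\gamma$ and any $m$ examples from $\Sigma^{\le n}$ of an
unknown $r\in R^{\le s}$. With probability at least $1-\gamma$ it returns an
$h\in R$ that is consistent with them and satisfies
\[ K(h\mid r,n,s)<m/f(m,n,s,\gamma). \]
Here $f$ is positive and nondecreasing in $m$. We write
$f^{-1}(x,n,s,\gamma)$ for the least $m$ with $f(m,n,s,\gamma)\ge x$, or
$\infty$ if there is none.
\end{definition}

\begin{theorem}\label{razor}
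An Occam algorithm with compression $f$ and running time $t(m,n,s,\gamma)$
yields a pac-algorithm with sample size (rounded up)
\[ m=\max\Big\{\frac2\epsilon\ln\frac2\delta,\;
   f^{-1}\Big(\frac{2\ln2}\epsilon,n,s,\frac\delta2\Big)\Big\} \]
and running time $t(m,n,s,\delta/2)$.
\end{theorem}

\begin{proof}
Run the Occam algorithm on $m$ random examples with $\gamma=\delta/2$. Except
with probability $\delta/2$, its output is consistent and lies in the set
$\{h\in R:K(h\mid r,n,s)<m/f\}$. This set does not depend on the sample and
has at most $2^{m/f}\le e^{\epsilon m/2}$ members. A member with error above
$\epsilon$ is consistent with probability at most $e^{-\epsilon m}$. So the
probability that some such member is consistent is at most
$e^{-\epsilon m/2}\le\delta/2$.
\end{proof}

\begin{corollary}\label{power}
Compression $m^{1-\alpha}/p(n,s,\gamma)$ with $\alpha<1$ gives sample size
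\[ \max\Big\{\frac2\epsilon\ln\frac2\delta,\;
 \Big(\frac{(2\ln2)\,p(n,s,\delta/2)}{\epsilon}\Big)^{1/(1-\alpha)}\Big\}. \]
A deterministic Occam algorithm never fails, so for it $\delta/2$ and
$2/\delta$ may be replaced by $\delta$ and $1/\delta$.
\end{corollary}

For the reverse direction, fix a sample $x_1,\dots,x_m$ labeled by $r$. The
{\em error vector} of $h\in R$ is $e_h\in\{0,1\}^m$, where $e_h(j)=1$ if $h$
misclassifies $x_j$.

\begin{definition}
An {\em $\epsilon$-fitter} is a procedure that, given weights
$w(1),\dots,w(m)\ge0$, returns an $h\in R$ with
\begin{equation}\label{fit}
 \sum_j w(j)\,e_h(j)\;\le\;\sum_j w(j)\,\epsilon .
\end{equation}
\end{definition}

Run a pac-algorithm $L$, answering each request with $x_j$ with probability
proportional to $w(j)$ (uniformly if $w=0$). By definition, (\ref{fit}) holds
with probability at least $1-\delta$, however $w$ was obtained from earlier
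runs. So in $k$ runs with $\delta=\gamma/k$, with probability at least
$1-\gamma$, the algorithm $L$ acts as an $\epsilon$-fitter every time. We
always argue on this event.

A run of a deterministic $L$ can be replayed from its parameters and the
examples it drew. The weights are not needed, and $r$ supplies the labels. We
say that $h$ is {\em described by $N$ examples} if a fixed program recovers
it from $r,n,s,\epsilon,\delta$ and a list of at most $N$ unlabeled examples.
If an example takes $b=O(n)$ bits, then
\begin{equation}\label{code}
 K(h\mid r,n,s)\le bN+K(\epsilon,\delta)+O(\log(N+2)).
\end{equation}
In \cite{LTV} such a description is charged $nN$ bits, for compression
$m/(nN)$. That is, $b=n$, as for examples in $\{0,1\}^n$, and the last two
terms are suppressed. We state compression in Theorems~\ref{exc}
and~\ref{maj} and Section~\ref{apps} in the same way.
Corollaries~\ref{untimed} and~\ref{poly} count every bit.

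\begin{definition}
An {\em exception handler} is a deterministic algorithm that maps $h\in R$
and $x\in\Sigma^*$ to a representation of $c(h)\Delta\{x\}$. The system is
{\em polynomially closed under exceptions} if it has a polynomial time
handler with output length at most $|h|+q(|x|)$, for a polynomial $q$.
\end{definition}

\begin{theorem}\label{exc}
Suppose ${\bf R}$ has a deterministic pac-algorithm $L$ and an exception
handler. Then it has an Occam algorithm with compression $1/(2\epsilon n)$,
where $\epsilon$ is determined by $m_L(n,s,\epsilon,\gamma)=\epsilon m$. The
compression is at least $1$ when $m\ge2n\,m_L(n,s,\frac1{2n},\gamma)$.
\end{theorem}

\begin{proof}
Run $L$ once with $w=1$ and $\delta=\gamma$. Apply the handler once to each
distinct misclassified example; there are at most $\epsilon m$ of them. The
result is consistent. It is described by the examples drawn followed by the
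examples corrected, at most $m_L+\epsilon m=2\epsilon m$ in all. As in
\cite{LTV}, $m_L$ is taken nonincreasing in $\epsilon$, so $m=m_L/\epsilon$
decreases in $\epsilon$. Hence $1/(2\epsilon n)$ increases with $m$, and
$\epsilon\le\frac1{2n}$ in the stated range.
\end{proof}

\begin{definition}
A {\em majority-of-three algorithm} is a deterministic algorithm $M$ that
maps $h_1,h_2,h_3\in R$ to a representation of the set of strings lying in at
least two of $c(h_1),c(h_2),c(h_3)$. The system is {\em polynomially closed
under majority-of-three} if it has such an $M$ running in polynomial time.
\end{definition}

\begin{lemma}\label{three}
Three calls to an $\epsilon$-fitter and one call to $M$ make a
$3\epsilon^2$-fitter.
\end{lemma}

\begin{proof}
Given $w$, keep three vectors $u_1,u_2,u_3$, with all entries initially
$\epsilon$, and put
\[ \Phi=\sum_j w(j)\,\big(u_1(j)u_2(j)+u_1(j)u_3(j)+u_2(j)u_3(j)\big). \]
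For $i=1,2,3$, call the fitter with weights $w(j)\sum_{l\ne i}u_l(j)$, and
overwrite $u_i$ with the error vector of its answer $h_i$. These weights are
the coefficients of $u_i$ in $\Phi$, so (\ref{fit}) says exactly that $\Phi$
does not increase. At the start $\Phi=3\epsilon^2\sum_jw(j)$. At the end,
each $x_j$ misclassified by $M(h_1,h_2,h_3)$ is misclassified by two of the
$h_i$, and so contributes at least $w(j)$ to $\Phi$.
\end{proof}

\begin{theorem}\label{maj}
Suppose ${\bf R}$ has a majority-of-three algorithm and a deterministic
pac-algorithm $L$ with $m_L(n,s,\epsilon,\delta)\in o(1/\epsilon^2)$. Then it
has an Occam algorithm with compression
\[ f(m,n,s,\gamma)=\frac{m}{3n\,m_L(n,s,\frac1{2\sqrt m},\frac\gamma3)}. \]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{three} to $L$ with $w=1$, $\epsilon=1/(2\sqrt m)$ and
$\delta=\gamma/3$. The output makes at most $3\epsilon^2m=3/4$ mistakes,
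hence none. It is described by the at most $3m_L$ examples
drawn.\footnote{The assumption on $m_L$ serves only to make $f$ tend to
infinity with $m$. The bound holds for every $m$. If $m_L$ is so irregular
that $f$ is not monotone, use $\inf_{m'\ge m}f(m',n,s,\gamma)$ in
Theorem~\ref{razor}; this also tends to infinity.}
\end{proof}

Lemma~\ref{three} turns a fitter into a fitter and squares the quantity
$3\epsilon$. Applied $d$ times, it makes a $\frac13(3\epsilon)^{2^d}$-fitter
from $3^d$ runs of $L$ and $d$ nested levels of $M$. With $w=1$ this shows:
\begin{equation}\label{iterate}
 \text{if }\epsilon\le\tfrac13m^{-1/2^d},
 \text{ then $3^d$ runs of $L$ give a consistent hypothesis.}
\end{equation}
We can now derive the two equivalences. The first needs no closure property.

\begin{corollary}\label{untimed}
${\bf R}$ is pac-learnable iff it has an Occam algorithm whose compression
tends to infinity with $m$.
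\end{corollary}

\begin{proof}
One direction is Theorem~\ref{razor}. For the other, give weight $1$ to one
copy of each distinct example and weight $0$ to the rest. Run $L$ with
$\epsilon=1/(2|\Sigma^{\le n}|)$ and $\delta=\gamma$. By (\ref{fit}) the
output is consistent. Its length is at most $t_L(n,s,\epsilon,\gamma)$, so
its complexity is bounded independently of $m$.
\end{proof}

Call an Occam algorithm {\em polynomial} if its running time is polynomial in
$m,n,s,1/\gamma$ and its compression is as in Corollary~\ref{power}, with $p$
polynomial in $n,s,1/\gamma$.

\begin{corollary}\label{poly}
Let ${\bf R}$ be polynomially closed under exceptions or under
majority-of-three. Then ${\bf R}$ has a polynomial time pac-algorithm iff it
has a polynomial Occam algorithm.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{razor} with Corollary~\ref{power}. For the
other, let $t_L\le(2ns/(\epsilon\delta))^a$ with $a\ge1$, and fix $d$ with
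$2^d\ge2a$. Round $\gamma$ down to a power of two, and take
\[ \epsilon=\frac1{3\lceil m^{1/2^d}\rceil},\qquad \delta=\frac\gamma{3^d}. \]
Then $t_L\le\sqrt m\,\mathrm{poly}(n,s,1/\gamma)$. A run of $L$ is described
by its examples and its coin tosses, in $O(nt_L)$ bits. The parameters take
$O(\log(2m/\gamma))$ bits.

Under majority-of-three use (\ref{iterate}). Since $d$ is constant, the time
is polynomial, and the output is described by a constant number of runs.
Under exceptions make one run and correct it as in Theorem~\ref{exc}. There
are at most $\epsilon m\le m^{1-1/2^d}$ corrections. Each adds $O(n)$ bits to
the description and $\mathrm{poly}(n)$ symbols to the representation, so the
time is again polynomial. In both cases the output $h$ is consistent and
$K(h\mid r,n,s)\le m^{1-1/2^d}\,\mathrm{poly}(n,s,1/\gamma)$.
\end{proof}

\begin{remark}
In \cite{LTV}, Corollary~\ref{poly} is worded for deterministic learners. Our
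passage from learning to compression includes these. In the other direction,
both there and here, Theorem~\ref{razor} gives a deterministic learner when
the Occam algorithm is deterministic, and a randomized one otherwise.

Neither proof derandomizes an arbitrary Occam algorithm. Doing so would give
a deterministic polynomial time construction of $k$-bit primes. To see this,
let $r$ be a list of primes, and let $c(r)$ contain $1^k$ iff $r$ contains a
$k$-bit prime. This system is polynomially closed under majority-of-three,
and guessing primes at random gives it a polynomial Occam algorithm. A
deterministic learner shown only the positive example $1^k$ must output a
list containing a $k$-bit prime.
\end{remark}

\section{Applications}\label{apps}

The same proof relaxes two hypotheses of Theorem~\ref{maj}. In this section
$L$ is deterministic.

\medskip\noindent
{\bf Application 1: Superquadratic Sample Complexity.}

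For every fixed $d$, statement (\ref{iterate}) gives compression
\[ \frac{m}{3^dn\,m_L(n,s,\frac13m^{-1/2^d},\gamma/3^d)}. \]
This tends to infinity whenever $m_L\in o(\epsilon^{-2^d})$. So any
polynomial dependence on $1/\epsilon$ suffices, whatever the running time.

\medskip\noindent
{\bf Application 2: A Weaker Closure Property.}

Li, Tromp and Vit\'anyi ask whether their closure requirements can be
weakened. Fix $k\ge3$. Suppose a deterministic algorithm combines
$h_1,\dots,h_k\in R$ into a representation that follows them wherever at
least $k-1$ of them agree, and is arbitrary elsewhere. This is the
near-unanimity condition of universal algebra \cite{BaPi}. The combination
errs only where two of the $h_i$ err. So the proof of Lemma~\ref{three}, with
$k$ vectors and $\Phi=\sum_jw(j)\sum_{i<l}u_i(j)u_l(j)$, gives a
$\binom k2\epsilon^2$-fitter. For $\epsilon=1/(k\sqrt m)$ the output is
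consistent, and the compression is
\[ \frac{m}{kn\,m_L(n,s,\frac1{k\sqrt m},\frac\gamma k)}. \]
For example, the sets of at most two strings are closed neither under
exceptions nor under majority-of-three. They satisfy the condition with
$k=4$: keep the strings that lie in at least three of the four sets. There
are at most $\lfloor8/3\rfloor=2$ such strings.

\section{Conclusions}

The theorem of Li, Tromp and Vit\'anyi comes down to three counts: short
descriptions for the razor, mistakes for the reverse under exceptions, and
pairs of mistakes for the reverse under majority-of-three. We have not
determined the weakest closure property under which the polynomial time
equivalence holds. Nor does our argument compress $k$-DNF into $k$-DNF, a
case already singled out in \cite{LTV}.

\begin{thebibliography}{99}

\bibitem{BaPi} K.A. Baker and A.F. Pixley, Polynomial interpolation and the
Chinese remainder theorem for algebraic systems, {\em Math. Z.} 143 (1975),
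165--174.

\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth,
Occam's razor, {\em Inform. Process. Lett.} 24 (1987), 377--380.

\bibitem{BP} R. Board and L. Pitt, On the necessity of Occam algorithms,
{\em Theoret. Comput. Sci.} 100 (1992), 157--184.

\bibitem{DMY} O. David, S. Moran and A. Yehudayoff, On statistical learning
via the lens of compression, arXiv:1610.03592, 2016.

\bibitem{ES} P. Erd\H{o}s and J.L. Selfridge, On a combinatorial game,
{\em J. Combin. Theory Ser. A} 14 (1973), 298--301.

\bibitem{Fre} Y. Freund, Boosting a weak learning algorithm by majority,
{\em Inform. and Comput.} 121 (1995), 256--285.

\bibitem{GNO} H. Goldberg, M. Nanashima and I.C. Oliveira, Learning,
compression, and meta-complexity, arXiv:2610.16535, 2026.

\bibitem{LTV} M. Li, J. Tromp and P. Vit\'anyi, Sharpening Occam's razor,
arXiv:cs/0201005, 2002.

\bibitem{LV} M. Li and P. Vit\'anyi, {\em An Introduction to Kolmogorov
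Complexity and Its Applications}, 2nd ed., Springer, 1997.

\bibitem{LW} N. Littlestone and M.K. Warmuth, Relating data compression and
learnability, manuscript, 1986.

\bibitem{RZ} D. Rawal and N. Zhivotovskiy, Majority-of-three is optimal,
arXiv:2606.13614, 2026.

\bibitem{Sch90} R.E. Schapire, The strength of weak learnability,
{\em Machine Learning} 5 (1990), 197--227.

\bibitem{Sch01} R.E. Schapire, Drifting games, {\em Machine Learning} 43
(2001), 265--291.

\end{thebibliography}
\end{document}
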